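# On Infinite-Horizon Risk-Sensitive Control of Diffusions with an Indefinite Quadratic Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [10], the multiplicative relative value iteration (RVI) for risk-sensitive control of diffusions is studied with a compact action space, under an inequality that involves the unknown solution of the HJB equation. A compact action space excludes the classical model, in which an unbounded control enters the drift linearly and is charged quadratically. The Hamiltonian of that model is a quadratic form in the gradient. It is typically indefinite when there are fewer actuators than states, and the usual Harnack and gradient estimates are then unavailable.

We treat this model with no sign condition on the form. We assume a constant nondegenerate diffusion matrix, an arbitrary constant gain matrix, a locally Lipschitz drift with at most linear outward growth, and a locally Lipschitz inf-compact state cost. For almost every risk parameter below the breakdown point, the optimal cost is independent of the initial state, and the HJB equation at this cost has a unique normalized solution bounded away from zero. This solution yields an optimal feedback, and the RVI converges to a multiple of it from every continuous initial condition that is bounded away from zero and dominated by such a multiple. Exceptional parameters exist. We give a smooth planar system with additive white noise for which, at one parameter below the breakdown point, the optimal cost depends on the initial state and the RVI has no positive limit.

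## 1. Introduction

Risk-sensitive control of continuous systems began with the linear exponential quadratic Gaussian problem [13, 21], which reduces to a Riccati equation. Its nonlinear counterpart has drift $f(x)+Bu$, diffusion matrix $a=\sigma\sigma^{\mathsf T}$, and running cost $\ell(x)+\frac12|u|^2$ with $u\in\mathbb R^m$. For a risk parameter $\gamma>0$, the logarithm $\psi$ of a solution of the infinite-horizon HJB equation satisfies

$$\tfrac12\operatorname{Tr}(a\nabla^2\psi)+\langle f,\nabla\psi\rangle+\tfrac12\big\langle (a-\gamma^{-1}BB^{\mathsf T})\nabla\psi,\nabla\psi\big\rangle+\gamma\ell=\lambda. \tag{1.1}$$

For compact action spaces there is an extensive theory; see [2] and the survey [5]. The multiplicative value iteration (VI) and RVI algorithms were introduced for diffusions in [3], and exponential rates under uniform stability were recently obtained in [1]. In [10], uniform stability is replaced by a near-monotone cost and an inequality between the cost and $\psi$. These works rest on the Harnack inequality, which applies because the controlled drift is locally bounded. The example in [10] has linear drift and quadratic cost, and suggests asking what survives when the control is also charged quadratically.

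For (1.1), the available results depend on the matrix $a-\gamma^{-1}BB^{\mathsf T}$. If it is definite, Bernstein's method gives local gradient bounds. This is the setting of Nagai [17] and of Kaise and Sheu [14], and of the large-time results in [11, 18]. Kaise and Sheu single out possible indefiniteness as a main feature of the risk-sensitive equation. Fleming and McEneaney [7] obtain a global gradient bound by a method that ignores the sign, but it needs a uniformly dissipative drift and a cost with bounded gradient. To our knowledge, no general existence theorem covers the indefinite case.

This case is unavoidable. If $\operatorname{rank}B<d$, the matrix is not negative semidefinite. If it is positive semidefinite, any solution of (1.1) that is bounded below is a Lyapunov function for the uncontrolled diffusion. So an underactuated system that needs control in order to be stable leads to an indefinite equation.

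We assume that $\sigma$ and $B$ are constant, $\sigma$ is invertible, $f$ is locally Lipschitz with at most linear outward growth, and $\ell\ge1$ is locally Lipschitz and inf-compact. Let $\gamma_c$ be the breakdown point, beyond which the optimal cost is infinite. We establish the following.

- For almost every $\gamma<\gamma_c$, the optimal cost does not depend on the initial state. At this cost, (1.1) has a solution that is bounded below, unique up to an additive constant. Its feedback is optimal and its ground state diffusion is positive recurrent (Theorem 3.1).
- For the same parameters, the RVI converges from every continuous initial condition lying between a positive constant and a multiple of $e^\psi$ (Theorem 5.1).
- "Almost every" cannot be replaced by "every". At a parameter below $\gamma_c$, the optimal cost can depend on the initial state, although the noise is nondegenerate (Theorem 6.1).

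The third result shows that no Harnack inequality can hold at every parameter. Our substitute is Proposition 3.1. Among sufficiently many parameters along which the value grows at a bounded rate, at least one has a discounted solution of controlled oscillation.

Several ingredients are adapted from elsewhere. Lemma 3.1 doubles variables as in [12], and trades a change of initial point for a change of exponent, as does Wang's Harnack inequality [20]. Using almost everywhere differentiability in a parameter to obtain estimates is Struwe's monotonicity trick [19]. The coloring argument is the classical one for shift graphs [6]. Lemma 4.3 is a nonlinear version of Harris' argument [9], which is also used for the RVI in [1]. Our theorems do not contain those for compact action spaces, where state-dependent $\sigma$ and general drifts $b(x,u)$ are allowed.

**1.1. Organization of the paper.** Section 2 presents the model. Section 3 solves the HJB equation. Sections 4 and 5 treat the VI and RVI algorithms. Section 6 constructs an exceptional parameter, and Section 7 lists open questions.

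**1.2. Notation.** The open ball of radius $R$ about $x$ is $\mathcal B_R(x)$, and $\mathcal B_R=\mathcal B_R(0)$. We write $\operatorname{osc}_Dv=\sup_Dv-\inf_Dv$ and $\|g\|_\Psi=\sup|g|/\Psi$. The exit time from $D$ is $\tau(D)$. A continuous function is *inf-compact* if its sublevel sets are compact.

## 2. Model and Assumptions

On a filtered probability space carrying a $d$-dimensional Wiener process $W$, consider

$$dX_t=\big(f(X_t)+BU_t\big)\,dt+\sigma\,dW_t,\qquad c(x,u)=\ell(x)+\tfrac12|u|^2. \tag{2.1}$$

A control $U$ is *admissible* if it is progressively measurable, $\mathbb R^m$-valued, and $\int_0^T|U_t|^2dt<\infty$ a.s. for all $T$.

**Assumption 2.1.** The following hold.

(i) The matrices $\sigma\in\mathbb R^{d\times d}$ and $B\in\mathbb R^{d\times m}$ are constant, and $\sigma$ is invertible.

(ii) The drift $f$ is locally Lipschitz, and $\langle f(x),x\rangle\le\kappa_0(1+|x|^2)$.

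(iii) The function $\ell\colon\mathbb R^d\to[1,\infty)$ is locally Lipschitz and inf-compact.

Define

$$\Lambda_U^x(\gamma)=\limsup_{T\to\infty}\frac1T\log\mathbb E^x_U\Big[e^{\gamma\int_0^Tc(X_t,U_t)dt}\Big],\qquad \Lambda_*^x=\inf_U\Lambda^x_U,\qquad \Lambda_*=\inf_x\Lambda^x_*.$$

These are nondecreasing in $\gamma$. The *breakdown point* is $\gamma_c=\sup\{\gamma>0:\Lambda_*(\gamma)<\infty\}$.

**Assumption 2.2.** $\gamma_c>0$. That is, for some $\gamma>0$, some control has finite cost from some initial state.

With $\mathcal L^u$ the generator of (2.1), the HJB equation is

$$\mathcal G\Psi:=\min_{u\in\mathbb R^m}\big[\mathcal L^u\Psi+\gamma c(\cdot,u)\Psi\big]=\lambda\Psi. \tag{2.2}$$

In the proofs we take $\sigma=\mathrm{Id}$, by a linear change of variables. The function $\log(1+|x|^2)$ of the original variables becomes an inf-compact function $\chi\ge0$, with $\nabla\chi$ and $\nabla^2\chi$ bounded and $\langle f,\nabla\chi\rangle\le2\kappa_0$. Itô's formula for $\chi$ shows that adding a drift which is a.s. locally square integrable in time to $f$ cannot cause explosion.

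Throughout, $s=\sqrt\gamma$. We have $\mathcal Ge^{sv}=se^{sv}\mathcal F_sv$, where

$$\mathcal F_sv=\tfrac12\Delta v+\langle f,\nabla v\rangle+\tfrac12\langle N_s\nabla v,\nabla v\rangle+s\ell,\qquad N_s=s\,\mathrm{Id}-s^{-1}BB^{\mathsf T}.$$

The advantage of this scaling is that

$$\mathcal F_{s'}v-\mathcal F_sv\ge(s'-s)\big(\ell+\tfrac12|\nabla v|^2\big)\qquad\text{for } s'\ge s. \tag{2.3}$$

We also use

$$\mathcal F_s(v+w)-\mathcal F_sv=\tfrac12\Delta w+\langle f+N_s\nabla v,\nabla w\rangle+\tfrac12\langle N_s\nabla w,\nabla w\rangle. \tag{2.4}$$

In particular,

$$\mathcal F_s(v-\varepsilon\chi)\ge\mathcal F_sv-C\varepsilon(1+|\nabla v|)\qquad\text{for }0\le\varepsilon\le1. \tag{2.5}$$

We need some standard facts about equations with quadratic growth in the gradient; see [16, Chapter 4] and [15, Chapter V]. On a ball, the equation $\mathcal F_sV=\alpha V$, $\alpha>0$, is solvable with zero boundary values. The equation $\partial_t\varphi=\mathcal F_s\varphi$ is solvable with zero lateral values and smooth compactly supported initial data. The solutions are classical in the interior and continuous up to the boundary, and comparison holds on bounded domains.

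Moreover, a locally bounded family of solutions of $\mathcal F_sV=\alpha V+\mu$, with $s,s^{-1},\alpha,\mu$ bounded, is bounded in $C^{2,1/2}_{\rm loc}$. The analogous interior parabolic estimate also holds.

**Lemma 2.1.** *Let $D$ be open, $v\in C^2(D)$, $x\in D$, and $\mu\ge0$.*

*(a) Suppose that $v\ge0$, that $\mathcal F_sv\le\mu$, and that $v\to\infty$ at every point of $\partial D$. Then the feedback $U_t=-s^{-1}B^{\mathsf T}\nabla v(X_t)$ is admissible, and*
$$\mathbb E^x_U\big[e^{\gamma\int_0^Tc\,dt}\big]\le e^{s(v(x)+\mu T)}.$$

*(b) Suppose that $D$ is bounded, $v\in C(\overline D)$, and $\mathcal F_sv\ge\mu$. If $\mathbb E^x_U[e^{\gamma\int_0^Tc\,dt}]<\infty$, then with $\tau=T\wedge\tau(D)$,*
$$e^{sv(x)}\le\mathbb E^x_U\big[e^{\int_0^{\tau}(\gamma c-s\mu)dt+sv(X_\tau)}\big].$$

*Proof.* While $X_t\in D$, the process $Y_t=\exp\big(sv(X_t)+\int_0^t(\gamma c-s\mu)dr\big)$ has drift

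$$sY_t\Big(\mathcal F_sv-\mu+\tfrac s2\big|U_t+s^{-1}B^{\mathsf T}\nabla v\big|^2\Big).$$

In (b), $Y$ is thus a local submartingale dominated by a multiple of $e^{\gamma\int_0^Tc\,dt}$, and the claim follows.

In (a), let $\zeta_n\uparrow\zeta$ be the exit times from a compact exhaustion of $D$. The stopped processes are nonnegative supermartingales, so $\liminf_nY_{T\wedge\zeta_n}<\infty$ a.s. Hence $\int_0^{T\wedge\zeta}|U_t|^2dt<\infty$, and there is no explosion. On $\{\zeta\le T\}$ we would then have $X_\zeta\in\partial D$ and $Y_{\zeta_n}\to\infty$. So $\zeta=\infty$ a.s., and Fatou's lemma gives the bound. □

## 3. The Infinite-Horizon Risk-Sensitive HJB Equation

Fix an interval $I=[s_0,s_1]\subset(0,\sqrt{\gamma_c})$, of length $|I|$, and fix $\bar s>s_1$ with $\Lambda_*(\bar s^2)<\infty$. Let $\nu\ge1$ bound $\|N_s\|$ on $[s_0,\bar s]$. Constants may depend on these choices and on the data.

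### 3.1. Discounted solutions

Our first lemma says that a slightly larger risk parameter pays for moving the initial point.

**Lemma 3.1.** *Given $R,\delta>0$ and $L\ge0$, there exist $R'>R$ and $C$ with the following property. Let $s_0\le s\le s'-\delta$, $s'\le\bar s$, and $\alpha\ge0$. Suppose that on $\overline{\mathcal B}_{R'}$,*
$$\mathcal F_sV\ge\alpha V,\qquad \mathcal F_{s'}V'\le\alpha V',\qquad V'-V\ge\beta,$$
*where $V,V'$ are $C^2$ and $\beta$ is a constant with $\alpha\beta\le L$. Then*
$$V'(y)-V(x)\ge\beta-C\qquad\forall\,x,y\in\mathcal B_R.$$

*Proof.* Set $\eta=\min\{\frac12,\frac\delta{8\nu}\}$, $r_0=3R+2$, and $R'=r_0+r_0/\eta$. Let

$$r(x,y)=|x-y|+\eta\sqrt{1+|x|^2}.$$

The set $\{r<r_0\}$ lies in $\mathcal B_{R'}\times\mathcal B_{R'}$, and $r\le r_0-1$ on $\mathcal B_R\times\mathcal B_R$. For $A\ge1$, the function

$$\Xi(x,y)=V(x)-V'(y)-A\log\frac{r_0}{r_0-r(x,y)}$$

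attains its maximum on $\{r<r_0\}$. It suffices to show that this maximum is at most $-\beta$ for a suitable $A$, since we can then take $C=A\log r_0$.

Suppose it is larger, and is attained at $(x,y)$. Then $V(x)-V'(y)>-\beta$, so $x\ne y$. Put $P=A/(r_0-r)\ge A/r_0$. The gradients $p=\nabla V(x)$ and $q=\nabla V'(y)$ satisfy $|q|=P$ and $|p-q|\le\eta P$. Since $z\mapsto\Xi(x+z,y+z)$ is maximal at $0$,

$$\Delta V(x)-\Delta V'(y)\le\eta^2P^2+Pd.$$

Also

$$\tfrac12\langle N_sp,p\rangle-\tfrac12\langle N_{s'}q,q\rangle\le\big(\tfrac32\nu\eta-\tfrac\delta2\big)P^2.$$

The functions $f$ and $\ell$ are bounded on $\mathcal B_{R'}$, and $\frac12\eta^2+\frac32\nu\eta\le\frac\delta4$. Therefore

$$-L\le\alpha\big(V(x)-V'(y)\big)\le\mathcal F_sV(x)-\mathcal F_{s'}V'(y)\le-\tfrac\delta4P^2+C_1(P+1),$$

with $C_1$ independent of $A$. This is false for large $A$. □

For $\alpha\in(0,1]$, let $V^s_{\alpha,n}$ solve $\mathcal F_sV=\alpha V$ in $\mathcal B_n$ with zero boundary values. By comparison it is nonnegative, and nondecreasing in $n$ and in $s$. Put

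$$V^s_\alpha=\lim_nV^s_{\alpha,n},\qquad m_\alpha(s)=\inf_{\mathbb R^d}V^s_\alpha.$$

**Lemma 3.2.** *For $s\in I$, the function $V^s_\alpha$ is a classical solution of $\mathcal F_sV=\alpha V$ on $\mathbb R^d$. It attains its minimum at a point where $s\ell\le\alpha m_\alpha(s)$. The numbers $\alpha m_\alpha(s)$ are bounded uniformly in $\alpha$ and $s\in I$, and*
$$\limsup_{\alpha\to0}\alpha m_\alpha(s)\le\Lambda_*(s^2)/s.$$

*Proof.* Let $s\in[s_0,\bar s]$, and suppose $\Lambda_U^y(s^2)<s\mu$. If $V^s_{\alpha,n}(y)>\mu/\alpha$, apply Lemma 2.1(b) to $v=V^s_{\alpha,n}-\mu/\alpha$ on $D=\{v>0\}$. The contribution of $\{\tau(D)>T\}$ vanishes as $T\to\infty$. Splitting the rest according to the integer part of $\tau(D)$ gives

$$e^{sv(y)}\le\sum_{j\ge0}e^{-s\mu j}\,\mathbb E^y_U\big[e^{\gamma\int_0^{j+1}c\,dt}\big]<\infty.$$

Thus $V^s_{\alpha,n}(y)\le\mu/\alpha+C$, with $C$ independent of $\alpha$ and $n$. This proves the last assertion.

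Now use this bound at $\bar s$, and apply Lemma 3.1 to $V^s_{\alpha,n}$ and $V^{\bar s}_{\alpha,n}$ with $\beta=L=0$. We obtain $V^s_{\alpha}\le\bar\mu/\alpha+C_R$ on $\mathcal B_R$ for all $s\in I$, with a fixed $\bar\mu$. Hence $\alpha m_\alpha(s)$ is bounded, and $V^s_{\alpha,n}$ converges in $C^2_{\rm loc}$.

Finally, let $x_\varepsilon$ minimize $V^s_\alpha+\varepsilon\chi$. Then $V^s_\alpha(x_\varepsilon)\to m_\alpha(s)$ as $\varepsilon\to0$, and (2.5) gives $\alpha V^s_\alpha(x_\varepsilon)\ge s\ell(x_\varepsilon)-C\varepsilon$. So the points $x_\varepsilon$ stay bounded, and any limit point is the required minimizer. □

By Helly's theorem we can fix $\alpha_k\downarrow0$ such that $\alpha_km_{\alpha_k}(s)\to\rho(s)$ for every $s\in I$. The function $\rho$ is nondecreasing, and

$$s\le\rho(s)\le\Lambda_*(s^2)/s. \tag{3.1}$$

**Lemma 3.3.** *Let $s\in I$ and $s'>s$. Let $V'\in C^2(\mathbb R^d)$ be nonnegative, with $\mathcal F_{s'}V'\le\alpha V'$. Then $V'-V^s_\alpha$ attains its infimum $\beta$ at a point $x_0$ satisfying $(s'-s)\ell(x_0)\le\alpha\beta$.*

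*Proof.* Let $\beta_n$ be the minimum of $V'-V^s_{\alpha,n}$ over $\overline{\mathcal B}_n$. Then $\beta_n\to\beta$, and $\beta\le\inf V'-m_\alpha(s)<\inf V'$. So for large $n$ the minimum is attained at an interior point $x_n$. At that point, by (2.3),

$$\alpha V'\ge\mathcal F_{s'}V'\ge\mathcal F_{s'}V^s_{\alpha,n}\ge\alpha V^s_{\alpha,n}+(s'-s)\ell.$$

Thus $(s'-s)\ell(x_n)\le\alpha\beta_n$. The sequence $(x_n)$ is bounded, and we take $x_0$ to be a limit point. □

### 3.2. A substitute for the Harnack inequality

We next show that solutions at two parameters nearly touch on most of a ball. The radius of the ball does not depend on how close the parameters are.

**Lemma 3.4.** *For every $K$ there exists $r\in(0,1)$ with the following property. Let $s<s'$ in $I$ satisfy*
$$\alpha\big(m_\alpha(s')-m_\alpha(s)\big)\le K(s'-s). \tag{3.2}$$
*Let $x_0$ and $\beta$ be given by Lemma 3.3 for $V'=V^{s'}_\alpha$. Then $\alpha\beta\le K(s'-s)$ and $\ell(x_0)\le K$. Moreover,*
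$$V^{s'}_\alpha-V^s_\alpha\le\beta+(s'-s)$$
*on at least nine tenths of the volume of $\mathcal B_r(x_0)$.*

*Proof.* Evaluating at a minimizer of $V'$ gives $\beta\le m_\alpha(s')-m_\alpha(s)$, which proves the first two claims.

Put $\delta=s'-s$ and $w=(V'-V^s_\alpha-\beta)/\delta$. Then $w\ge0$ and $w(x_0)=0$. Subtract the two equations, use (2.3) and (2.4), and divide by $\delta$. This gives

$$\tfrac12\Delta w+\langle f+N_s\nabla V',\nabla w\rangle-\tfrac\delta2\langle N_s\nabla w,\nabla w\rangle+\tfrac12|\nabla V'|^2\le w+K.$$

The unknown gradient $\nabla V'$ can be eliminated, since

$$|\langle N_s\nabla V',\nabla w\rangle|\le\tfrac12|\nabla V'|^2+\tfrac{\nu^2}2|\nabla w|^2.$$

Hence $\Delta w\le A(|\nabla w|^2+w+1)$ on $\mathcal B_1(x_0)$, where $A\ge1$ depends only on $K$.

The function $h=1-e^{-Aw}$ is nonnegative, vanishes at $x_0$, and satisfies

$$\Delta h\le A^2e^{-Aw}(1+w)\le A^2.$$

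By the mean value inequality, its average over $\mathcal B_r(x_0)$ is at most $A^2r^2$. Since $h>\frac12$ on $\{w>1\}$, the choice $r=1/(5A)$ works. □

**Proposition 3.1.** *For every $K$ there exist an integer $J(K)$ and constants $C(K,\delta,R)$, for $\delta,R>0$, with the following property. Let $\alpha\in(0,1]$. Take $J(K)$ points of $I$ at mutual distances at least $\delta$, every pair of which satisfies (3.2). Then at least one of these points $s$ satisfies*
$$\operatorname{osc}_{\mathcal B_R}V^s_\alpha\le C(K,\delta,R)\qquad\forall\,R>0.$$

*Proof.* Let $r$ be as in Lemma 3.4. Partition $\{\ell\le K\}$ into finitely many cells, say $n_0$. Make them so small that two balls of radius $r$ centered in the same cell share at least half of their volume. Put $J=2^{n_0}+1$.

Number the parameters in increasing order, and let $V_1,\dots,V_J$ be the corresponding solutions. For $i<j$, let $x_{ij}$ and $\beta_{ij}$ be the point and the minimum in Lemma 3.4. Color the pair $(i,j)$ by the cell that contains $x_{ij}$.

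Let $S_j$ be the set of colors of the pairs $(i,j)$ with $i<j$. There are indices $j<k$ with $S_j=S_k$. The color of $(j,k)$ belongs to $S_k$, so it is also the color of $(i,j)$ for some $i<j$. The two sets provided by Lemma 3.4 for these pairs must intersect. Thus some point $z$ within distance $1$ of $\{\ell\le K\}$ satisfies

$$V_j(z)-V_i(z)\le\beta_{ij}+|I|,\qquad V_k(z)-V_j(z)\le\beta_{jk}+|I|.$$

We may assume that $\mathcal B_R$ contains the unit neighborhood of $\{\ell\le K\}$. Apply Lemma 3.1 to both pairs, with $L=K|I|$. For every $x\in\mathcal B_R$,

$$V_j(x)\ge V_i(z)+\beta_{ij}-C\ge V_j(z)-|I|-C,$$

$$V_j(x)\le V_k(z)-\beta_{jk}+C\le V_j(z)+|I|+C.$$

The index $j$ does not depend on $R$, so the proof is complete. □

### 3.3. Regular parameters

For $K\in\mathbb N$, let

$$I_K=\{s\in I:\ |\rho(s')-\rho(s)|\le K|s'-s|\ \ \forall s'\in I\}.$$

As $\rho$ is bounded and monotone, it is differentiable almost everywhere. So $\bigcup_KI_K$ has full measure in $I$.

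For $q\in\mathbb N$, let $I_{K,q}$ consist of those $s\in I_K$ such that, for infinitely many $k$,

$$\operatorname{osc}_{\mathcal B_R}V^s_{\alpha_k}\le C(K+1,1/q,R)\qquad\forall\,R>0.$$

Any $J(K+1)$ distinct points of $I_K$ satisfy (3.2) pairwise, with constant $K+1$ and $\alpha=\alpha_k$, for all large $k$. By Proposition 3.1, one of them belongs to some $I_{K,q}$. Therefore $I_K\setminus\bigcup_qI_{K,q}$ is finite.

Let $s\in I_{K,q}$. Along a subsequence, $V^s_{\alpha_k}-m_{\alpha_k}(s)$ converges in $C^2_{\rm loc}$ to a function $\psi_s$ with

$$\mathcal F_s\psi_s=\rho(s),\qquad\min\psi_s=0. \tag{3.3}$$

By Lemma 3.2, the minimum is attained in a compact set independent of $s$. The family $\{\psi_s\}_{s\in I_{K,q}}$ is bounded in $C^{2,1/2}_{\rm loc}$.

**Definition 3.1.** We call $\gamma=s^2$ *regular* if, for some $I$, $K$ and $q$, we have $s\in I_{K,q}$, and for every sufficiently small $\delta>0$ there exist $s^\pm\in I_{K,q}$ with $\delta\le\pm(s^\pm-s)\le2\delta$.

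Almost every point of an arbitrary subset of $\mathbb R$ is a point of outer density of that set. Exhausting $(0,\sqrt{\gamma_c})$ by countably many intervals $I$, we see that almost every $\gamma\in(0,\gamma_c)$ is regular.

**Lemma 3.5.** *Let $s\in I_{K,q}$ and $s'>s$. If $\phi\in C^2(\mathbb R^d)$ is nonnegative and $\mathcal F_{s'}\phi\le\rho(s)+K(s'-s)$, then $\phi-\psi_s$ attains its global minimum in $\{\ell\le K\}$.*

*Proof.* Put $\mu=\rho(s)+K(s'-s)$, and apply Lemma 3.3 to $V'=\phi+\mu/\alpha$. The function $\phi-V^s_\alpha$ has a global minimizer $x_\alpha$ with

$$(s'-s)\ell(x_\alpha)\le\mu+\alpha\phi(0)-\alpha m_\alpha(s).$$

Let $\alpha\to0$ along the subsequence defining $\psi_s$. The right side tends to $K(s'-s)$, and any limit point of $x_\alpha$ is the required minimizer. □

**Theorem 3.1.** *Grant Assumptions 2.1 and 2.2. For every regular $\gamma$, and hence for almost every $\gamma\in(0,\gamma_c)$, the following hold.*

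*(i) The value $\Lambda^x_*(\gamma)=:\lambda_*$ is finite and does not depend on $x$.*

*(ii) Equation (2.2) with $\lambda=\lambda_*$ has a solution $\Psi_*\in C^2(\mathbb R^d)$ with $\inf\Psi_*>0$ and $\Psi_*(0)=1$. Every $\Psi\in C^2(\mathbb R^d)$ with $\inf\Psi>0$ and $\mathcal G\Psi\le\lambda_*\Psi$ is a multiple of $\Psi_*$.*

*(iii) The feedback $u_*=-\gamma^{-1}B^{\mathsf T}\nabla\log\Psi_*$ is admissible, and is optimal from every initial state.*

*(iv) The ground state diffusion, with drift $f+Bu_*+a\nabla\log\Psi_*$ and diffusion matrix $a$, is positive recurrent.*

*Proof.* Put $\Psi_*=e^{s(\psi_s-\psi_s(0))}$ and $\lambda_*=s\rho(s)$. By Lemma 2.1(a) with $D=\mathbb R^d$, the cost of $u_*$ is at most $\lambda_*$ from every state. By (3.1), no control does better from any state. This proves (i), (iii), and existence in (ii).

For uniqueness, choose $\delta\to0$ along a sequence on which $\psi_{s^-}$ converges in $C^2_{\rm loc}$. The limit $\psi$ satisfies $\mathcal F_s\psi=\rho(s)$. Let $\phi\ge0$ satisfy $\mathcal F_s\phi\le\rho(s)$. Since $\rho(s)\le\rho(s^-)+K(s-s^-)$, Lemma 3.5 shows that $\phi-\psi_{s^-}$ attains its global minimum in $\{\ell\le K\}$. Hence so does $\phi-\psi$. By (2.4) and the strong maximum principle, $\phi-\psi$ is constant. This applies in particular to $\phi=\psi_s$, and (ii) follows.

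Uniqueness and the normalization (3.3) also give

$$\psi_{s^\pm}\to\psi_s\quad\text{in }C^2_{\rm loc}\ \text{ as }\delta\to0. \tag{3.4}$$

For (iv), note that the ground state drift is $f+N_s\nabla\psi_s$. By Lemma 3.5,

$$\psi_{s^+}-\psi_s\ \text{ attains its global minimum }\beta_\delta\text{ in }\{\ell\le K\}. \tag{3.5}$$

The nonnegative function $w_\delta=(\psi_{s^+}-\psi_s-\beta_\delta)/(s^+-s)$ satisfies

$$\tfrac12\Delta w_\delta+\big\langle f+\tfrac12N_s\nabla(\psi_s+\psi_{s^+}),\nabla w_\delta\big\rangle=\frac{\mathcal F_s\psi_{s^+}-\rho(s)}{s^+-s}\le K-\ell-\tfrac12|\nabla\psi_{s^+}|^2.$$

The drift and the middle expression are locally Lipschitz, uniformly in $\delta$. The linear Harnack inequality with a source term and the Schauder estimates [8] give a subsequential limit $w\ge0$ with

$$\tfrac12\Delta w+\langle f+N_s\nabla\psi_s,\nabla w\rangle\le K-\ell-\tfrac12|\nabla\psi_s|^2.$$

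By Dynkin's formula, $|\nabla\psi_s|^2$ is integrable along the ground state diffusion up to the smaller of any finite time and the explosion time. So the diffusion does not explode. The same formula shows that the mean hitting time of a ball containing $\{\ell\le K+1\}$ is at most $w$. This proves (iv). □

**Corollary 3.1.** *Under Assumptions 2.1 and 2.2, $\Lambda^x_*(\gamma)$ is independent of $x$ for all but countably many $\gamma\in(0,\gamma_c)$.*

*Proof.* If $\gamma_1<\gamma<\gamma_2$ with $\gamma_1,\gamma_2$ regular, then $\Lambda_*(\gamma_1)\le\Lambda^x_*(\gamma)\le\Lambda_*(\gamma_2)$ for all $x$. So the claim holds at every continuity point of the monotone function $\Lambda_*$. □

## 4. The Multiplicative VI Algorithm and Its Global Convergence

The VI algorithm is

$$\partial_t\overline\Phi=\mathcal G\overline\Phi,\qquad\overline\Phi(0,\cdot)=\Phi_0. \tag{4.1}$$

It differs from the one in [3, 10] by the scalar factor $e^{\lambda_*t}$. As in [3], we select the solution given by the finite-horizon value

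$$\overline\Phi(t,x)=\inf_U\mathbb E^x_U\big[e^{\gamma\int_0^tc\,dr}\,\Phi_0(X_t)\big]. \tag{4.2}$$

Let $\Phi_0$ be continuous with $\inf\Phi_0>0$. By homogeneity we may assume that $\varphi_0=s^{-1}\log\Phi_0\ge0$. Choose nonnegative $\varphi_{0,n}\in C_c^\infty(\mathcal B_n)$ increasing to $\varphi_0$. Let $\varphi_n$ solve $\partial_t\varphi_n=\mathcal F_s\varphi_n$ in $\mathcal B_n$, with initial value $\varphi_{0,n}$ and zero lateral values.

**Lemma 4.1.** *Suppose that $\varphi_0\le\phi$, where $\phi\in C^2(\mathbb R^d)$ and $\mathcal F_s\phi\le\mu$ with $\mu\ge0$. Then $\varphi_n$ increases to a classical solution $\varphi$ of $\partial_t\varphi=\mathcal F_s\varphi$. We have $0\le\varphi\le\phi+\mu t$ and $\overline\Phi=e^{s\varphi}$.*

*Proof.* Monotonicity and the bounds follow by comparison. Interior estimates and local barriers at $t=0$ show that $\varphi$ solves the Cauchy problem.

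Apply the argument of Lemma 2.1(b) to $\varphi_n(t-r,X_r)$. Since $c\ge0$ and $\Phi_0\ge1$, it gives $e^{s\varphi_n}\le\overline\Phi$. Next apply the argument of Lemma 2.1(a) to $\varphi(t-r,X_r)$, with feedback $-s^{-1}B^{\mathsf T}\nabla\varphi(t-r,X_r)$. It gives $\overline\Phi\le e^{s\varphi}$. □

For the rest of this section, $\gamma$ is regular and $\|\Phi_0\|_{\Psi_*}<\infty$. Lemma 4.1 then applies with $\phi=\psi_s+C$ and $\mu=\rho:=\rho(s)$.

We construct a supersolution and a bounded subsolution. Put $\kappa=3K$, and fix $R\ge1$ such that

$$\ell\ge\max\{7\kappa,\,2\rho/s\}\quad\text{outside }\mathcal B_R.$$

Fix any $R_1\ge R+1$. Let $\delta<1$ be small, with $\delta\le s/2$ and $6\kappa\delta\le\rho$. By (2.3), the function $\psi^+=\psi_{s^+}$ satisfies

$$\mathcal F_s\psi^+\le\rho+\delta(\kappa-\ell). \tag{4.3}$$

Next define

$$\psi^-=\max\big\{V^{s^-}_{\alpha,n}-m_\alpha(s^-),\,-1\big\}\ \text{ on }\mathcal B_n,\qquad\psi^-=-1\ \text{ elsewhere}.$$

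Here we take $\alpha$ small in the subsequence defining $\psi_{s^-}$, and then $n$ large, so that

$$m_\alpha(s^-)>1,\qquad\alpha m_\alpha(s^-)-\alpha\ge\rho(s^-)-\delta,\qquad\|\psi^--\psi_{s^-}\|_{C^1(\overline{\mathcal B}_{R_1})}\le\delta.$$

The function $\psi^-$ is bounded and continuous. The set $\{\psi^->-1\}$ contains $\overline{\mathcal B}_{R_1}$ and is relatively compact in $\mathcal B_n$. On this set $\mathcal F_{s^-}\psi^-\ge\rho(s^-)-\delta$, and therefore

$$\mathcal F_s\psi^-\ge\rho-\delta(\kappa-\ell). \tag{4.4}$$

Outside this set, the constant function $-1$ satisfies (4.4), because $(s-\delta)\ell\ge\rho$ there.

Define

$$w^+=\psi^++\rho t-\varphi,\qquad w^-=\varphi-\rho t-\psi^-,\qquad P^\pm(t)=\inf_xw^\pm(t,x).$$

Both infima are finite, by Lemma 4.1 and (3.5).

**Lemma 4.2.** *Let $D=\mathbb R^d$ or $D=\mathbb R^d\setminus\overline{\mathcal B}_R$, let $0<t_0<t_1$, and fix a sign. Let $\xi(t)$ be affine, with*
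$$\xi(t_0)\le P^\pm(t_0),\qquad\xi'\le\min\big\{\rho,\ \delta(\inf\nolimits_D\ell-\kappa)\big\}.$$
*If $w^\pm\ge\xi$ on $[t_0,t_1]\times\partial D$, then $w^\pm\ge\xi$ on $[t_0,t_1]\times D$.*

*Proof.* By (4.3), the function $\psi^++\rho t-\xi(t)$ is a supersolution in $D$. It is nondecreasing in $t$ and dominates $\varphi\ge0$ at time $t_0$. It therefore dominates $\varphi_n$ on the parabolic boundary of $(t_0,t_1]\times(D\cap\mathcal B_n)$. Comparison, followed by $n\to\infty$, proves the claim for $w^+$.

Suppose the claim fails for $w^-$. For fixed $\Gamma>0$ and small $\varepsilon$, the function

$$w^--\xi+\varepsilon\big(\chi+\Gamma(t-t_0)\big)$$

has a negative minimum at some $(t,x)$ with $t>t_0$ and $x\in D$. If $\psi^-(x)=-1$, this point remains a minimum when $\psi^-$ is replaced by the constant $-1$. In either case, (2.5) and (4.4) give

$$\partial_t\varphi(t,x)=\mathcal F_s\varphi(t,x)\ge\rho+\xi'-\Gamma_0\varepsilon,$$

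where $\Gamma_0$ is independent of $\varepsilon$ and $\Gamma$. Minimality in $t$ gives $\partial_t\varphi(t,x)\le\rho+\xi'-\Gamma\varepsilon$. This is a contradiction if $\Gamma>\Gamma_0$. □

Taking $D=\mathbb R^d$, we obtain

$$P^\pm(t)\ge P^\pm(t_0)-\kappa\delta(t-t_0)\qquad\text{for }t\ge t_0. \tag{4.5}$$

Since $w^++w^-=\psi^+-\psi^-$, the gap

$$g(t)=\min_{\overline{\mathcal B}_1}(\psi^+-\psi^-)-P^+(t)-P^-(t)$$

is nonnegative.

**Lemma 4.3.** *For small $\delta$, we have $\limsup_{t\to\infty}g(t)\le C\delta$, with $C$ independent of $\delta$.*

*Proof.* Fix $t_0>0$, and put $z^\pm=w^\pm-P^\pm(t_0)+\kappa\delta(t-t_0)$. By (4.5), $z^\pm\ge0$ for $t\ge t_0$. By (2.4), (4.3) and (4.4), on $\mathcal B_{R+1}$ we have

$$\partial_tz^\pm\ge\tfrac12\Delta z^\pm+\langle b^\pm,\nabla z^\pm\rangle-\tfrac\nu2|\nabla z^\pm|^2,\qquad b^\pm=f+N_s\nabla\psi^\pm.$$

The drifts $b^\pm$ are bounded there, uniformly in $\delta$.

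The functions $h^\pm=1-e^{-\nu z^\pm}$ are thus nonnegative supersolutions of $\partial_th=\frac12\Delta h+\langle b^\pm,\nabla h\rangle$. The interior lower bound for the Dirichlet heat kernel [4] gives

$$h^\pm(t,x)\ge c_1\int_{\mathcal B_1}h^\pm(t_0,y)\,dy\qquad\text{on }Q:=[t_0+\tfrac12,t_0+1]\times\overline{\mathcal B}_R,$$

with $c_1>0$ independent of $\delta$ and $t_0$.

At time $t_0$ we have $z^++z^-\ge g(t_0)$ on $\mathcal B_1$. So for one of the two signs, which we now drop from the notation, $z(t_0,\cdot)\ge g(t_0)/2$ on half of $\mathcal B_1$. Hence

$$z\ge h/\nu\ge c_0\min\{g(t_0),1\}\quad\text{on }Q,$$

with $c_0>0$ independent of $\delta$ and $t_0$.

Assume $4\kappa\delta\le c_0$, and suppose that $g(t_0)\ge4\kappa\delta/c_0$. Then $w\ge P(t_0)+3\kappa\delta$ on $Q$. Apply Lemma 4.2 outside $\overline{\mathcal B}_R$, on $[t_0+\frac12,t_0+1]$, with

$$\xi(t)=P(t_0)-\tfrac12\kappa\delta+6\kappa\delta\big(t-t_0-\tfrac12\big).$$

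It gives $P(t_0+1)\ge P(t_0)+\frac52\kappa\delta$. The other infimum decreases by at most $\kappa\delta$. Therefore

$$g(t_0+1)\le g(t_0)-\tfrac32\kappa\delta.$$

In all cases, (4.5) shows that $g$ increases by at most $2\kappa\delta$ in a unit of time. The lemma follows with $C=4\kappa(1+1/c_0)$. □

**Theorem 4.1.** *Grant Assumptions 2.1 and 2.2, and let $\gamma$ be regular. Let $\Phi_0$ be continuous, with $\inf\Phi_0>0$ and $\|\Phi_0\|_{\Psi_*}<\infty$. Then, as $t\to\infty$,*
$$\frac{\overline\Phi(t,\cdot)}{\overline\Phi(t,0)}\to\Psi_*\ \text{ in }C^2_{\rm loc},\qquad\partial_t\log\overline\Phi(t,0)\to\lambda_*.$$

*Proof.* On $\mathcal B_{R_1}$,

$$0\le w^+-P^+\le\psi^+-\psi^--P^+-P^-\le\operatorname{osc}_{\mathcal B_{R_1}}(\psi^+-\psi^-)+g.$$

For $0\le r\le1$, (4.5) and the definition of $g$ give

$$-\kappa\delta\le P^+(t+r)-P^+(t)\le g(t)+\kappa\delta.$$

By Lemma 4.3, the oscillation of $w^+$ over $[t,t+1]\times\mathcal B_{R_1}$ is therefore eventually at most $\operatorname{osc}_{\mathcal B_{R_1}}(\psi^+-\psi^-)+C'\delta$. Letting $\delta\to0$ and using (3.4), we obtain

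$$\varphi(t+r,x)-\varphi(t,0)\to\psi_s(x)-\psi_s(0)+\rho r,$$

uniformly on $[0,1]\times\mathcal B_{R_1}$. The radius $R_1$ is arbitrary. Interior parabolic estimates give convergence of $\partial_t\varphi$, $\nabla\varphi$ and $\nabla^2\varphi$ as well. □

## 5. The Multiplicative RVI Algorithm

The RVI algorithm of [3, 10] is

$$\partial_t\Phi(t,x)=\mathcal G\Phi(t,x)-\Phi(t,0)\Phi(t,x),\qquad\Phi(0,\cdot)=\Phi_0. \tag{5.1}$$

By homogeneity of $\mathcal G$, the solution corresponding to (4.2) is

$$\Phi(t,x)=\frac{\overline\Phi(t,x)}{1+\int_0^t\overline\Phi(r,0)\,dr}. \tag{5.2}$$

**Theorem 5.1.** *Grant Assumptions 2.1 and 2.2, and let $\gamma$ be regular, as almost every $\gamma\in(0,\gamma_c)$ is. Let $\Phi_0$ be continuous, with $\inf\Phi_0>0$ and $\|\Phi_0\|_{\Psi_*}<\infty$; for example, $\Phi_0\equiv1$. Then (5.2) satisfies*
$$\Phi(t,\cdot)\to\lambda_*\Psi_*\quad\text{in }C^2_{\rm loc}.$$
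*In particular, $\Phi(t,0)\to\lambda_*$, and the minimizing controls in (5.1) converge to $u_*$ locally uniformly.*

*Proof.* The denominator in (5.2) tends to infinity. By L'Hôpital's rule and Theorem 4.1, $\Phi(t,0)\to\lambda_*$. The ratio $\Phi(t,\cdot)/\Phi(t,0)$ is the one in Theorem 4.1, and the minimizer in (5.1) is $-\gamma^{-1}B^{\mathsf T}\nabla\log\Phi(t,\cdot)$. □

## 6. An Exceptional Risk Parameter

Let $d=2$, $m=1$, $\sigma=\mathrm{Id}$ and $B=(1,-1)^{\mathsf T}$. Write $z=(x,y)$ and $p=\sqrt{1+y^2}$.

Let $\omega$ be smooth, odd and compactly supported, with $0\le\omega\le1$ on $[0,\infty)$ and $\omega=1$ on $[1,16]$. Let $\theta$ be smooth with values in $[0,1]$, equal to $0$ for $x\le0$ and to $1$ for $x\ge1$. For $M>0$, set

$$f(z)=\big(-x+14\,p\,\omega(x),\ -y\big),\qquad\ell(z)=1+\tfrac18|z|^2+M\theta(x). \tag{6.1}$$

The drift has linear growth, the cost has quadratic growth, and Assumption 2.1 holds.

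**Theorem 6.1.** *For the system (6.1) with $M$ large, we have $\gamma_c\ge2$, and the following hold at $\gamma=1$.*

*(i) There are nonempty open sets $D,\widehat D$ and a constant $C_0$ such that $\Lambda^z_*\le C_0$ on $D$ and $\Lambda_*^z\ge C_0+1$ on $\widehat D$.*

*(ii) Equation (2.2) with $\lambda=\Lambda_*$ has no $C^2$ solution bounded away from zero.*

*(iii) For $\Phi_0\equiv1$, $z\in D$ and $\hat z\in\widehat D$, the RVI satisfies $\Phi(t,\hat z)/\Phi(t,z)\to\infty$. Thus it has no positive limit.*

*Proof.* Let $Q=|z|^2/4$. Since $x\omega(x)$ is bounded,

$$e^{-Q}\mathcal L^0e^Q+2\ell\le-\tfrac18|z|^2+Cp+C+2M,$$

which is bounded above. So the zero control has finite cost at $\gamma=2$.

At $s=1$ we have $\mathcal F_1v=\mathcal Hv+\ell$, where

$$\mathcal Hv=\tfrac12\Delta v+v_xv_y+\langle f,\nabla v\rangle.$$

In particular,

$$\mathcal HQ\le-\tfrac38|z|^2+Cp. \tag{6.2}$$

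Thus $\mathcal F_1Q$ is bounded above, and Lemma 4.1 applies with $\Phi_0\equiv1$.

*A supersolution on $D$.* Let $r=\arctan y-3-x$ and $D=\{r>0\}$. On $D$ we have $x<-1$, $|x|\le r+5$ and $\omega(x)\le0$. Moreover, $\omega(x)=-1$ where $r\le11$. For $w=p/r$,

$$w_x=\frac p{r^2},\qquad w_y=\frac y{pr}-\frac1{pr^2},\qquad w_{xx}=\frac{2p}{r^3},\qquad w_{yy}=\frac1{p^3r}+\frac2{p^3r^3}.$$

Consequently,

$$\begin{aligned}\mathcal H(Q+w)-\mathcal HQ={}&\frac{p+p^{-3}+y}{r^3}-\frac1{r^4}+\frac1{2p^3r}+\Big(14p\,\omega-x+\frac y2\Big)\frac p{r^2}\\&+\Big(\frac x2-y\Big)\Big(\frac y{pr}-\frac1{pr^2}\Big).\end{aligned}$$

We bound these terms using $|y|\le p$, $|x|\le r+5$ and $1/r\le w$.

- The first two together are at most $3p/r^3-1/r^4\le\frac94w^2$.
- The third is at most $\frac12w$.
- The fourth is at most $(14\omega+\frac{11}2)w^2+w$.
- The last is at most $\frac12+3w+\frac72w^2$.

Since $\frac92w\le\frac94w^2+\frac94$, the sum is at most $14(1+\omega)w^2+3$. This equals $3$ for $r\le11$, and is at most $\frac18p^2+3$ for $r>11$.

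By (6.2), the function $v=Q+w$ therefore satisfies

$$\mathcal Hv+1+\tfrac18|z|^2\le C_0\quad\text{on }D, \tag{6.3}$$

with $C_0>0$ independent of $M$. It is positive, and tends to infinity both at $\partial D$ and at infinity. As $\theta=0$ on $D$, Lemma 2.1(a) gives a control with

$$\mathbb E^z_U\big[e^{\int_0^Tc\,dt}\big]\le e^{v(z)+C_0T}\qquad\text{for }z\in D. \tag{6.4}$$

*A subsolution on $\widehat D$.* Let $\widehat D\subset\{x>1\}$ be the reflection of $D$ in the $y$-axis, and put $\hat v(x,y)=-v(-x,y)$. The first component of $f$ is odd in $x$ and the second is even. Hence

$$\mathcal H\hat v(x,y)=-\mathcal Hv(-x,y)\ge-C_0.$$

For $M\ge2C_0+1$ we obtain $\mathcal F_1\hat v\ge C_0+1$ on $\widehat D$. Apply Lemma 2.1(b) on the bounded set $\{\hat v>-n\}$. Since $\hat v\le0$, every control for which the expectation below is finite satisfies

$$e^{\hat v(\hat z)}\le\big(e^{-(C_0+1)T}+e^{-n}\big)\,\mathbb E^{\hat z}_U\big[e^{\int_0^Tc\,dt}\big].$$

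Letting $n\to\infty$, we find that every admissible control satisfies

$$\mathbb E^{\hat z}_U\big[e^{\int_0^Tc\,dt}\big]\ge e^{\hat v(\hat z)+(C_0+1)T}\qquad\text{for }\hat z\in\widehat D. \tag{6.5}$$

The bounds (6.4) and (6.5) prove (i). Together with (4.2) and (5.2), they prove (iii). By Lemma 2.1(a), a solution of (2.2) with $\lambda=\Lambda_*$ that is bounded away from zero would give $\Lambda_*^{\hat z}\le\Lambda_*\le C_0$. This contradicts (i), and proves (ii). □

**Remark 6.1.** The gain matrix cannot be allowed to vary freely in Theorem 3.1. Take $d=m=1$, $\sigma=1$, $f(x)=-x$ and $\ell=1+\frac18x^2+M\theta(x)$. Let $B(x)$ be smooth and bounded, equal to $0$ on $[1,2]$ and to $2$ on $[-2,-1]$. The zero control has finite cost for $\gamma\le2$.

Under any control, the process started in $(1,2)$ stays there until time $T$ with probability at least $C(x)^{-1}e^{-CT}$. So $\Lambda^x_*\ge\gamma M-C$ on $(1,2)$.

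For $\gamma\in[1,2]$ we have $N_s\le-\sqrt2$ on $(-2,-1)$. The proof of Lemma 2.1(a) then applies to $v=-\log\big((x+2)(-1-x)\big)$, and bounds $\Lambda^x_*$ on this interval independently of $M$. For large $M$, the optimal cost thus depends on the initial state for every $\gamma\in[1,2]$.

## 7. Conclusion and Future Directions

We have studied diffusions with constant nondegenerate noise, constant gain, quadratic control cost and inf-compact state cost, under Assumptions 2.1 and 2.2. For almost every risk parameter below breakdown, the HJB equation solves the control problem and the RVI computes its solution, whatever the signature of the Hamiltonian. At an exceptional parameter the state space can contain regions with different optimal costs, even though the noise is nondegenerate.

Several questions remain. We do not know whether the parameters at which Theorem 3.1 fails form a countable set. The drift in (6.1) is not globally Lipschitz, and it would be useful to know whether the same phenomenon can occur for globally Lipschitz drifts. Finally, our proof gives no convergence rate, and does not decide whether $e^{-\lambda_*t}\overline\Phi(t,\cdot)$ itself has a positive limit.
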